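# Finite-Sample Joint Decontamination for Benchmarking Any Number of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair comparison of several language models needs one benchmark on which none of them was trained. Joint Envelope Conformal Selection (JECS), due to Liu, Zeng and Wei, selects such a benchmark from the maxima of $K$ conformal $p$-values. Its control of the global contamination rate (GCR) is asymptotic, needs two shape conditions, and treats the maxima as independent although they share one calibration set. We propose Laplace Envelope Conformal Selection (**LECS**), which controls the GCR for every number $n$ of candidates, $m$ of calibration items and $K$ of models. The tail threshold may be chosen from the data, and the only shape condition is a weakening of the convexity assumed for JECS. LECS attains the limiting power of JECS. For a fixed tail threshold, density smoothness $\beta\in(0,2]$ and $n\ge m$, it falls short of that limit by $O(m^{-\beta/(\beta+2)}+\sqrt{\log m/m})$, uniformly in $K$. We also prove that a loss of order $m^{-\beta/(\beta+2)}$ is unavoidable with only two models, however large $n$ is. The rate is thus minimax optimal for $\beta<2$, and optimal up to $\sqrt{\log m}$ for $\beta=2$.

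## 1 Introduction

Evaluation items that occur in the training data of a large language model can inflate its score. When several models are compared, each may have seen different items. An auditor therefore wants a single subset of the benchmark in which few items were seen by any of the models.

Liu, Zeng and Wei (2026) cast this task as multiple testing. They score each item by the largest of its model-wise conformal $p$-values. This maximum is conservative, and their procedure JECS recovers power by estimating an envelope of its unknown null distribution. Their main theorem gives $\limsup_n\mathrm{GCR}\le\alpha$ for i.i.d. maxima with a density, which describes an infinite calibration set. With a finite calibration set the maxima are discrete and dependent. The sharpest finite-sample results we know for adaptive conformal testing (Gao and Roquain, 2026) concern one exchangeable score and do not cover such maxima.

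In this paper, we show that the envelope can be estimated with a finite-sample guarantee, and we determine the cost in power. Replacing one calibration item moves a maximum of conformal $p$-values by at most $1/(m+1)$, whatever $K$ is. If the slope of the envelope is estimated with Laplace weights, this stability passes to the logarithm of the estimate. It then controls the inverse moments that govern the GCR.

Our contributions are the following.

1. We prove finite-sample GCR control for all $n,m,K$, with a shared calibration set and a data-driven tail threshold (Theorem 4). Convexity is weakened, and the right-tail and density conditions of JECS are removed. The result also bounds the tail of the realized contamination proportion.
2. We show that LECS attains the limiting power of JECS (Proposition 5), at a rate that does not depend on $K$ (Theorem 6). A lower bound for all procedures matches this rate, up to $\sqrt{\log m}$ when $\beta=2$ (Theorem 7).
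3. We also treat the case where the shape condition is placed on the infinite-calibration maximum. Finite-sample control still holds. In that case $m/\log K\to\infty$ is necessary and sufficient for attaining the limiting power (Theorem 8).

## 2 Preliminary

**Setup.** Candidate $i\le n$ has a vector $T_i\in\mathbb R^K$ of detection scores, one for each audited model. Small scores suggest non-membership. A candidate is *contaminated* if some audited model was trained on it, and *pure* otherwise. The calibration items are known members of every model and have score vectors $Z_1,\dots,Z_m$. For a selected set $\mathcal S$,

$$
\mathrm{GCP}(\mathcal S)=\frac{\#\{i\in\mathcal S\text{ contaminated}\}}{1\vee|\mathcal S|},\qquad
\mathrm{GCR}=\mathbb E[\mathrm{GCP}],\qquad
\mathrm{Power}=\mathbb E\,\frac{\#\{i\in\mathcal S\text{ pure}\}}{1\vee\#\{i\text{ pure}\}}.
$$

**The conformal max-$p$.** Put $M=m+1$ and

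$$
p_i=\max_{k\le K}\frac{1+\#\{\ell\le m:Z_\ell^k\le T_i^k\}}{M},\qquad D(t)=\#\{i:p_i\le t\}.
$$

We write $F_0$ for the CDF of $p_i$ when $i$ is contaminated. It is a marginal CDF, averaged over the calibration set. When the candidates are i.i.d., $F_1$ is the CDF for a pure candidate, and $F$ is the CDF for a generic one.

**The guarantee for JECS.** Liu et al. (2026, Theorem 3) prove $\limsup_n\mathrm{GCR}\le\alpha$ under three conditions:

- The $p_i$ are i.i.d., the tail threshold $\lambda$ is fixed, and $F$ has a positive continuous density to the right of $\lambda$.
- $F_0$ is convex.
- $G_1\ge G_0$ on $[\lambda,1]$, where $G_j=(F_j-F_j(\lambda))/(1-F_j(\lambda))$.

## 3 Joint Benchmark Decontamination in Finite Samples

### 3.1 Problem formulation

We seek $\mathrm{GCR}\le\alpha$ at the given $n,m,K$, under two assumptions.

**Assumption 1 (Sampling).** Given which candidates are contaminated, $Z_1,\dots,Z_m$ are i.i.d. from a fixed law $Q$. The score vectors of the contaminated candidates are i.i.d. from a fixed law, and they are independent of the calibration scores and pure scores taken together.

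**Assumption 2 (Star-shaped null).** The ratio $F_0(t)/t$ is nondecreasing on $\{1/M,2/M,\dots,1\}$.

Nothing else is assumed about the pure candidates or about dependence between models. Convexity of $F_0$ on the grid implies Assumption 2; Appendix B.1 gives examples.

We include the formal setting of JECS as the case $m=\infty$. There the contaminated $p_i$ are i.i.d. and independent of the pure ones, and Assumption 2 is imposed on $(0,1]$. Both $1/m$ and $(\log m)/m$ are then read as zero.

### 3.2 The JECS baseline

Let $Y_{(k_n)}$ be the $k_n$-th smallest $p_i$ above $\lambda$, where $k_n\to\infty$ and $k_n/n\to0$. The product of the JECS null-proportion estimate and its fitted envelope simplifies to

$$
\widehat\Phi(t)=\widehat f\cdot(t\wedge\lambda)+\frac{(D(t)-D(\lambda))_+}{n},\qquad \widehat f=\frac{k_n}{n(Y_{(k_n)}-\lambda)}.
$$

JECS selects up to the largest observed value $t$ with $\widehat\Phi(t)\le\alpha D(t)/n$.

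Suppose the conditions of Section 2 hold and $F$ has derivative $f(\lambda)$ at $\lambda$. Liu et al. show that $\widehat f$ is consistent, so $\widehat\Phi$ converges uniformly in probability to

$$
\Phi_\lambda(t)=f(\lambda)(t\wedge\lambda)+(F(t)-F(\lambda))_+.
$$

Let $t_\lambda=\max\{t\in[0,1]:\Phi_\lambda(t)\le\alpha F(t)\}$. On every interval $[t_\lambda+\delta,1]$ with $\delta>0$, the function $\Phi_\lambda-\alpha F$ has a positive minimum. Hence

$$
\limsup_n\mathrm{Power}(\mathrm{JECS})\le F_1(t_\lambda).\tag{1}
$$

**JECS can fail with finite calibration.** Take $K=1$, continuous scores and a fixed $m>1/\lambda$. Let every candidate be contaminated, with law $Q$. Then $F_0$ is uniform on the grid, but $Y_{(k_n)}-\lambda$ is bounded away from zero. So $\widehat f\to0$, JECS selects every $p_i\le\lambda$ with probability tending to one, and $\mathrm{GCR}\to1$. This example is outside the hypotheses of Liu et al. It shows that a guarantee for all $n$ and $m$ requires changing the procedure.

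### 3.3 Laplace Envelope Conformal Selection (LECS)

Fix a finite set $\Lambda\subset(0,1)$ of tail thresholds, a bandwidth $h>0$ and an integer $q\ge2$. Put

$$
\varepsilon=\sqrt{\frac{2\log m}{m}},\qquad \alpha_m=\frac{\alpha}{1+1/m},\qquad \Gamma=|\Lambda|^{1/q}\exp\!\Big(\frac{q+1}{8mh^2}\Big).
$$

For $\lambda\in\Lambda$, define a cap, a weight function and a normalizer by

$$
\tau_\lambda=\lambda-\varepsilon-\sqrt h,\qquad
\varphi_\lambda(u)=\exp\!\Big(-\frac{|(u\vee\tau_\lambda)-\lambda|}{h}\Big),\qquad
A_\lambda=\frac1M\sum_{j=1}^M\varphi_\lambda(j/M).
$$

For $m=\infty$, set $A_\lambda=\int_0^1\varphi_\lambda$. The slope of the envelope is estimated by

$$
\widehat s_\lambda=\frac{\Gamma}{nA_\lambda}\Big(\frac{q+1}{2}+\sum_{i=1}^n\varphi_\lambda(p_i)\Big).\tag{2}
$$

A pair $(t,r)$ stands for selecting all $p_i\le t$ and $r$ further candidates. We call it *feasible* if

$$
n\widehat s_\lambda(t+\varepsilon)+\frac{q}{q-1}(r+q-1)+\frac nm\le\alpha_m\big(D(t)+r\big).\tag{3}
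$$

The first two terms play the roles of the two branches of the JECS envelope.

> **Algorithm 1: LECS**
>
> 1. Compute the maxima $p_1,\dots,p_n$.
> 2. For each $\lambda\in\Lambda$, compute $\widehat s_\lambda$ by (2).
> 3. Let $\widehat t_\lambda$ be the largest $t\in[0,\tau_\lambda]$ with $(t,0)$ feasible. If there is none, set $\mathcal S_\lambda=\emptyset$.
> 4. Otherwise let $\widehat r_\lambda$ be the largest integer $r\le n-D(\widehat t_\lambda)$ with $(\widehat t_\lambda,r)$ feasible. Let $\mathcal S_\lambda$ contain the $D(\widehat t_\lambda)+\widehat r_\lambda$ candidates with the smallest $p_i$, breaking ties by index.
> 5. Return the largest of the nested sets $\mathcal S_\lambda$.

None of the corrections depends on $K$. The next proposition is the finite-sample counterpart of envelope domination.

**Proposition 3 (Envelope domination in inverse moments).** *Let Assumptions 1 and 2 hold, and let $\tau_\lambda\ge0$. Put $s_0=\sup_{0<t\le\lambda}F_0(t)/t$. For a contaminated $i$, put $W=\mathbb E[\varphi_\lambda(p_i)\mid Z_1,\dots,Z_m]$. Then*

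$$
\mathbb E\Big[\Big(\frac{s_0A_\lambda}{\Gamma W}\Big)^q\Big]\le\frac1{|\Lambda|}.
$$

Combined with a leave-$q$-out argument, it gives our main result.

**Theorem 4 (Finite-sample GCR control).** *Under Assumptions 1 and 2, for all $n,K\ge1$, $1\le m\le\infty$, $\alpha\in(0,1)$ and all $\Lambda,h,q$,*

$$
\mathbb E\Big[\max_{\lambda\in\Lambda}\mathrm{GCP}(\mathcal S_\lambda)\Big]\le\alpha.
$$

*In particular, LECS has $\mathrm{GCR}\le\alpha$, as does $\mathcal S_{\widehat\lambda}$ for any data-dependent $\widehat\lambda\in\Lambda$. Moreover, for every $x\ge1$,*

$$
\mathbb P\Big(\max_{\lambda\in\Lambda}\mathrm{GCP}(\mathcal S_\lambda)>x\alpha\Big)\le x^{-q}+\frac1m.
$$

All proofs are in Appendix B.

## 4 Power results

### 4.1 Setup

In this section the pairs (label, score vector) of the candidates are i.i.d. and independent of the calibration set. A candidate is pure with probability $\pi_1>0$. An *instance* consists of this candidate law and the calibration law $Q$.

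**Regular instances.** Let $\beta\in(0,2]$ and $L\ge1$. An instance is *$(\beta,L)$-regular at $\lambda$*, with slope $s$ and cutoff $t_*$, if two requirements hold. First, $\pi_1\ge1/L$, $s\in[1/L,L]$ and $t_*\in[1/L,\lambda-1/L]$. Second, there are $d,d_1\in[0,L]$ with $s-\alpha d\ge1/L$ such that, for all $x\in(0,1]$ and $t\in[0,1]$,

$$
\begin{aligned}
\big|\mathbb P(|p_i-\lambda|\le x)-2sx\big|&\le L\,(x^{1+\beta}+1/m), &&\text{(R1)}\\
\big|F(t)-st_*/\alpha-d(t-t_*)\big|&\le L\,((t-t_*)^2+1/m), &&\text{(R2)}\\
\big|F_1(t)-F_1(t_*)-d_1(t-t_*)\big|&\le L\,((t-t_*)^2+1/m). &&\text{(R3)}
\end{aligned}
$$

The terms $1/m$ allow for the grid. Condition (R1) holds if the density is $\beta$-Hölder near $\lambda$ with $f(\lambda)=s$. Conditions (R2) and (R3) hold if the densities are Lipschitz near a point $t_*$ where the line $st$ crosses $\alpha F(t)$ transversally. When $t_*$ is the last crossing, $F_1(t_*)$ is the JECS limit in (1). We measure the power loss against $F_1(t_*)$.

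**Standard instances.** An instance is *standard* if it meets the modelling conditions of Liu et al. on the grid:

- A member's score under a model has that model's calibration distribution.
- The null probability mass function of $p_i$ is nondecreasing.
- $G_1\ge G_0$ on $[\lambda,1]$.

Standard instances satisfy Assumptions 1 and 2.

### 4.2 Main results

**LECS attains the limiting power of JECS.**

**Proposition 5.** *Fix $\pi_1$, $\Lambda$ and $\lambda\in\Lambda$. Consider instances with $n\to\infty$, with $m\to\infty$ or $m=\infty$, and with arbitrary $K$. Suppose their CDFs $F^{(n)},F_1^{(n)}$ converge on $[0,1)$ to continuous limits $F,F_1$, and that $F$ has derivative $f(\lambda)$ at $\lambda$. Let $h\to0$ and $q\to\infty$ so slowly that $q/(nh)+q/(mh^2)\to0$ and $F^{(n)}-F=o(h)$ uniformly near $\lambda$. Then*

$$
\liminf_n\mathrm{Power}(\mathrm{LECS})\ge F_1(t)\qquad\text{for every }t<1\text{ with }\Phi_\lambda(t)<\alpha F(t).
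$$

By (1), LECS matches JECS at the best $\lambda\in\Lambda$, on both branches of the envelope. The only exception is the degenerate case where $\Phi_\lambda-\alpha F$ touches zero at $t_\lambda>0$ without being negative nearby.

**The power loss does not depend on $K$.**

**Theorem 6 (Upper bound).** *For every instance that is $(\beta,L)$-regular at some $\lambda\in\Lambda$,*

$$
F_1(t_*)-\mathrm{Power}(\mathrm{LECS})\le C\gamma,\qquad
\gamma=h^\beta+\frac{q}{mh^2}+\frac{q}{nh}+\frac{\log|\Lambda|}{q}+\varepsilon+\frac1{\sqrt n},
$$

*where $C$ depends only on $\alpha,\lambda,\beta,L$. For $n\ge m$, the choice $\Lambda=\{\lambda\}$, $q=2$, $h=m^{-1/(\beta+2)}$ gives a loss of at most*

$$
C'\Big(m^{-\beta/(\beta+2)}+\sqrt{\frac{\log m}{m}}\Big).
$$

The slope estimate contributes its variance, of order $1/(mh^2)$. A confidence bound for the slope would contribute the standard deviation instead.

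**Two models already force this loss.**

**Theorem 7 (Lower bound).** *Fix $\alpha,\lambda\in(0,1)$ and $\beta\in(0,2]$. There are constants $L,C_0,m_0,c_0>0$ with the following property. For all $K\ge2$, $m\ge m_0$ and $n\ge C_0m$, there are standard instances $\mathsf A$ and $\mathsf B$, with $\mathsf B$ being $(\beta,L)$-regular at $\lambda$, such that every selection rule with $\mathrm{GCR}\le\alpha$ under $\mathsf A$ satisfies*

$$
F_1(t_*)-\mathrm{Power}\ge c_0\,m^{-\beta/(\beta+2)}\qquad\text{under }\mathsf B.
$$

*The rule may be randomized and may use all the score vectors.*

Thus, for large $L$, $n\ge C_0m$ and every $K\ge2$, the minimax loss among valid rules has order $m^{-\beta/(\beta+2)}$ when $\beta<2$. When $\beta=2$ its order lies between $m^{-1/2}$ and $\sqrt{\log m/m}$.

### 4.3 Sensitivity to the form of the shape condition

Assumption 2 concerns the statistic that the auditor computes. One may prefer to place it on the infinite-calibration maximum

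$$
u_i=\max_{k\le K}Q_k(T_i^k),
$$

where $Q_k$ is the CDF of $Z_1^k$. The number of models then matters.

**Theorem 8.** *Let $m<\infty$, and replace Assumption 2 by the same condition, on $(0,1]$, for the null CDF of $u_i$.*

*(a) Put $\delta_m=1/m+\sqrt{\log(2K)/(2m)}$. Run LECS with $A_\lambda=\int_0^1\varphi_\lambda$ and with $\Gamma$ multiplied by $e^{\delta_m/h}$. Then Theorem 4 holds. Proposition 5 also holds, for the CDFs of $u_i$, if in addition $\delta_m=o(h)$. This can be arranged whenever $\log(2K)/m\to0$.*

*(b) Fix $\alpha,\lambda\in(0,1)$ and $L_0>0$. There are $c_0>0$ and CDFs $F,F_1$ as in Proposition 5 with the following property. For all large $n,K$ and all $m\le L_0\log K$, some instance has these CDFs for $u_i$ and a convex null CDF of $u_i$. On that instance, every rule that controls the GCR whenever the null CDF of $u_i$ is convex has*

$$
\mathrm{Power}\le\sup\{F_1(t):t<1,\ \Phi_\lambda(t)<\alpha F(t)\}-c_0.
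$$

## 5 Related Work

**Conformal selection.** The joint decontamination problem, the max-$p$ statistic and the two-branch envelope are taken from Liu et al. (2026). For a single exchangeable score, Bates et al. (2023) and Marandon et al. (2024) prove finite-sample control for the Benjamini–Hochberg (BH) procedure and for adaptive versions of it. Li and Zhang (2026) show that conditional independence given a shared sample, together with uniform marginals, is not enough for BH.

**Adaptive false discovery rate control.** The closest finite-sample work is Gao and Roquain (2026). Their min-Storey estimator allows conservative independent nulls, but it averages the density over a whole right tail. It therefore does not reach the local slope $f(\lambda)$ when the density rises towards one. Their interval version is local, but it requires exactly uniform independent nulls or a single conformal score. Assumption 2 is the uniform conservativeness of Zhao, Small and Su (2019), which Tian and Ramdas (2019) also use, in both cases without a shared calibration set. Neuvial (2013) studies kernel plug-in procedures asymptotically.

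**Techniques.** Leaving out several $p$-values to obtain moments of the false discovery proportion follows Ferreira and Zwinderman (2006) and Ditzhaus and Janssen (2018). The binomial inverse-moment bound is a higher-order form of the one used by Storey, Taylor and Siegmund (2004). The convex-order comparison appears in Döhler and Meah (2023). Exponential weights with a stable logarithm are standard in differential privacy (McSherry and Talwar, 2007). Our lower bound uses a $\chi^2$ comparison in the style of Brown and Low (1996). It must also exclude gains from randomization, whose role was analysed by Nie and Wu (2023).

## 6 Conclusion

LECS controls the global contamination rate in finite samples, with one shared calibration set and any number of audited models. It needs one shape condition, weaker than convexity, and it keeps the limiting power of JECS. Under that condition, auditing arbitrarily many models costs the same order of power as auditing two, up to $\sqrt{\log m}$ at $\beta=2$.

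**Limitations.** The corrections are worst-case, and we report no experiments. At $m=235$, a size used by Liu et al., $\varepsilon$ is about $0.22$, so LECS will be very conservative there. The logarithmic gap at $\beta=2$ remains open. Optimality is proved for a fixed $\lambda$ and $n\ge C_0m$. For a fixed grid with $|\Lambda|>1$ and $n\ge m$, Theorem 6 gives the slower rate $m^{-\beta/(2\beta+2)}$, which we do not claim is optimal.

## Appendix A: Table of Notations

| Notation | Description |
|---|---|
| $n,m,K$ | Numbers of candidates, calibration items and models; $M=m+1$ |
| $p_i,\ u_i$ | Conformal maximum and infinite-calibration maximum |
| $F_0,F_1,F$ | CDFs of $p_i$ for contaminated, pure and generic candidates |
| $D(t)$ | Number of candidates with $p_i\le t$ |
| $\Lambda,h,q$ | Tail thresholds, bandwidth and moment order |
| $\tau_\lambda,\varphi_\lambda,A_\lambda,\widehat s_\lambda$ | Cap, weight, normalizer and slope estimate |
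| $\varepsilon,\alpha_m,\Gamma$ | Finite-sample corrections |
| $s,t_*,\beta,L$ | Parameters of a regular instance |

## Appendix B: Theoretical analysis

We drop the subscript $\lambda$ when $\lambda$ is fixed.

### B.1 Assumptions and auxiliary results

**Justification of Assumption 2.** A convex function that vanishes at zero has a nondecreasing ratio $F_0(t)/t$.

The assumption can also hold without convexity. Suppose that for some member model the conformal $p$-value is uniform on the grid and independent of the other models' $p$-values. Then $F_0(t)/t$ equals, on the grid, the CDF of the maximum of those other $p$-values, so it is nondecreasing. The property is preserved by mixing over membership patterns. Hence the Gaussian simulation model of Liu et al. satisfies Assumption 2 for every $m$ and $K$.

**Two standard inequalities.** Let $X$ be a function of $N$ independent variables that changes by at most $c$ when one of them is replaced. The bounded differences inequality (McDiarmid, 1989) states that, for real $\theta$ and $x\ge0$,

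$$
\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2Nc^2/8},\qquad \mathbb P(X-\mathbb EX\ge x)\le e^{-2x^2/(Nc^2)}.\tag{4}
$$

The DKW inequality (Massart, 1990) states that the empirical CDF of $N$ i.i.d. variables differs from their CDF by more than $x$, in supremum norm, with probability at most $2e^{-2Nx^2}$.

**Stability.** Replacing one $Z_\ell$ changes $p_i$ by at most $1/M$. Also, $\log\varphi$ is $(1/h)$-Lipschitz. Let $W=\mathbb E[\varphi(p_i)\mid Z_1,\dots,Z_m]$, where $T_i$ has any law and is independent of the calibration set. One replacement then changes $\log W$ by at most $1/(Mh)$. By (4),

$$
\mathbb EW^\theta\le\exp\big(\theta\,\mathbb E\log W+\theta^2v_h\big),\qquad v_h=\frac1{8mh^2},\quad\theta\in\mathbb R.\tag{5}
$$

For $m=\infty$, $W$ is constant and (5) is trivial.

Let $p_i'$ be the maximum computed from $T_i$ with a fresh calibration sample, drawn independently for each $i$. For $m=\infty$, put $p_i'=p_i$. These variables are used only in the proofs.

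**Lemma 9.** *If $T_i$ is independent of the calibration set, then each of the events $\{p_i'>p_i+\varepsilon\}$ and $\{p_i>p_i'+\varepsilon\}$ has probability at most $m^{-2}$ given $T_i$.*

*Proof.* Given $T_i$, the difference $p_i'-p_i$ has mean zero. It is a function of $2m$ independent vectors with differences at most $1/M$. By (4), each event has probability at most $e^{-m\varepsilon^2}=m^{-2}$. ∎

**Lemma 10.** *In the setting of Section 4, put $\bar\varphi=\mathbb E\varphi(p_i)$. Then*

$$
\operatorname{Var}\Big(\frac1n\sum_i\varphi(p_i)\Big)\le\frac{\bar\varphi}n+\bar\varphi^2(e^{4v_h}-1).
$$

*There is also a random $\xi\ge0$ such that, for all $t$,*

$$
F(t-\varepsilon)-\xi\le\frac{D(t)}n\le F(t+\varepsilon)+\xi,\qquad
\frac{\#\{i\text{ pure}:p_i\le t\}}{1\vee\#\{i\text{ pure}\}}\ge F_1(t-\varepsilon)-\xi,
$$

*and $\mathbb E\xi\le C(n^{-1/2}+m^{-2})$, where $C$ depends only on a lower bound for $\pi_1$.*

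*Proof.* Given the calibration set, the $\varphi(p_i)$ are i.i.d. in $[0,1]$ with mean $W$. The variance is therefore at most $\bar\varphi/n+\operatorname{Var}W$. By (5) and Jensen's inequality, $\mathbb EW^2\le\bar\varphi^2e^{4v_h}$.

The pairs (label, $p_i'$) are i.i.d. Among all candidates, add the fraction with $|p_i-p_i'|>\varepsilon$ to the supremum distance between $F$ and the empirical CDF of the $p_i'$. Form the same quantity among the pure candidates, using $F_1$, and set it to one if there are none. Let $\xi$ be the sum of the two quantities. The displayed inequalities follow. Lemma 9 and the DKW inequality bound $\mathbb E\xi$. ∎

### B.2 Proof of Proposition 3

We first show that $\mathbb EW\ge s_0A$. For $y\in(0,1)$, the level set $I=\{u\in[0,1]:\varphi(u)\ge y\}$ is an interval containing $\lambda$. Suppose it contains grid points. Let $b$ be the largest of them and $a+1/M$ the smallest. Then $b\ge\lfloor M\lambda\rfloor/M$. Assumption 2 gives $F_0(b)/b\ge s_0$ and $F_0(a)\le aF_0(b)/b$. Therefore

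$$
\mathbb P(p_i\in I)\ge F_0(b)-F_0(a)\ge s_0(b-a).
$$

Here $b-a$ is the fraction of grid points that lie in $I$. For $m=\infty$, the same display holds with $a,b$ the endpoints of $I$. Integrating over $y$ gives $\mathbb EW\ge s_0A$.

Now apply (5) with $\theta=1$ and with $\theta=-q$:

$$
\mathbb EW^{-q}\le(\mathbb EW)^{-q}e^{q(q+1)v_h}.
$$

Since $\Gamma^q=|\Lambda|e^{q(q+1)v_h}$, the claim follows. ∎

### B.3 Proof of Theorem 4

Condition on the labels, and let $n_0$ be the number of contaminated candidates. Call a contaminated candidate *stable* if $p_i'\le p_i+\varepsilon$. Let $J$ be the number that are not stable. By Lemma 9, $\mathbb EJ\le n/m^2$. When $m=\infty$, we have $J=0$ and all terms containing $J$ are omitted.

Let $V_\lambda$ be the number of stable contaminated candidates with $p_i\le\widehat t_\lambda$. Put

$$
\rho_\lambda=\frac{(V_\lambda-q+1)_+}{n\widehat s_\lambda(\widehat t_\lambda+\varepsilon)},
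$$

with $\rho_\lambda=0$ if $\widehat t_\lambda$ does not exist. The denominator vanishes only if $\widehat t_\lambda=\varepsilon=0$. In that case $V_\lambda=0$ almost surely, and we read $0/0$ as zero.

**Step 1: a pathwise bound.** The number of contaminated candidates in a nonempty $\mathcal S_\lambda$ is at most

$$
V_\lambda+\widehat r_\lambda+J\le\rho_\lambda\,n\widehat s_\lambda(\widehat t_\lambda+\varepsilon)+(\widehat r_\lambda+q-1)+J.\tag{6}
$$

Compare the three terms on the right with the three terms on the left of (3). This gives

$$
\mathrm{GCP}(\mathcal S_\lambda)\le\alpha_m\big(\max\{\rho_\lambda,1-1/q\}+mJ/n\big).
$$

By Young's inequality, $\max\{\rho,1-1/q\}\le1-1/q+\rho^q/q$. Hence

$$
\max_\lambda\mathrm{GCP}(\mathcal S_\lambda)\le\alpha_m\Big(1-\frac1q+\frac1q\sum_{\lambda\in\Lambda}\rho_\lambda^q+\frac{mJ}n\Big).\tag{7}
$$

We next prove that $\mathbb E\rho_\lambda^q\le1/|\Lambda|$ for each $\lambda$. We may assume $n_0\ge q$ and $\tau\ge0$.

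**Step 2: leaving out $q$ candidates.** Let $\mathcal C$ be the $\sigma$-field generated by the calibration scores and the pure scores. Given $\mathcal C$, the contaminated pairs $(p_i,p_i')$ are i.i.d., and each $p_i'$ still has CDF $F_0$. For $0\le t\le\tau$ we have $t+\varepsilon\le\lambda$, so

$$
\mathbb P(i\text{ stable},\ p_i\le t\mid\mathcal C)\le F_0(t+\varepsilon)\le s_0(t+\varepsilon).\tag{8}
$$

Write $(V)_q=V(V-1)\cdots(V-q+1)$, so that $(V-q+1)_+^q\le(V)_q$. The number $(V)_q$ counts the ordered $q$-tuples $I$ of distinct contaminated candidates that are all stable and all have $p_i\le\widehat t$.

Let $\widehat s^I$ and $\widehat t^I$ be computed after replacing $p_i$ by $0$ for every $i\in I$. Suppose $I$ is counted. Then $\widehat s^I=\widehat s$, because $\varphi$ is constant on $[0,\tau]$. Also, $D(t)$ is unchanged for $t\ge\widehat t$, so $\widehat t^I=\widehat t$. Thus

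$$
\rho^q\le\sum_I\frac{\mathbf 1\{\text{every }i\in I\text{ is stable and has }p_i\le\widehat t^I\}}{\big(n\widehat s^I(\widehat t^I+\varepsilon)\big)^q}.
$$

The sum is over all ordered $q$-tuples of distinct contaminated candidates, and a term is zero if $\widehat t^I$ does not exist. Given $\mathcal C$, the pair $(\widehat s^I,\widehat t^I)$ is independent of the candidates in $I$. By (8),

$$
\mathbb E[\rho^q\mid\mathcal C]\le s_0^q\sum_I\mathbb E\big[(n\widehat s^I)^{-q}\mid\mathcal C\big].\tag{9}
$$

**Step 3: the inverse moment.** Let $S$ be the sum of $\varphi(p_j)$ over the $n_0-q$ contaminated candidates outside $I$. By (2) and the AM–GM inequality,

$$
(n\widehat s^I)^q\ge(\Gamma/A)^q\big(S+\tfrac{q+1}2\big)^q\ge(\Gamma/A)^q(S+1)\cdots(S+q).
$$

The function $x\mapsto1/((x+1)\cdots(x+q))$ is convex on $[0,\infty)$. Given $\mathcal C$, the terms of $S$ are independent, lie in $[0,1]$, and have the mean $W$ of Proposition 3. Replacing them one at a time by Bernoulli variables with mean $W$ can only increase the expectation of a convex function of $S$. For $B\sim\mathrm{Bin}(n_0-q,W)$,

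$$
\mathbb E\frac1{(B+1)\cdots(B+q)}=\frac1{(n_0)_qW^q}\sum_{j=q}^{n_0}\binom{n_0}{j}W^j(1-W)^{n_0-j}\le\frac1{(n_0)_qW^q}.
$$

There are $(n_0)_q$ tuples in (9), so $\mathbb E[\rho^q\mid\mathcal C]\le(s_0A/(\Gamma W))^q$. Proposition 3 now gives $\mathbb E\rho^q\le1/|\Lambda|$.

**Step 4: conclusion.** The right side of (7) has expectation at most $\alpha_m(1+1/m)=\alpha$.

For the tail bound, suppose $J\le n/m$. Then (6) and (3) give $\mathrm{GCP}(\mathcal S_\lambda)\le\alpha\max\{\rho_\lambda,1\}$. By Markov's inequality, $\mathbb P(J>n/m)\le1/m$ and $\mathbb P(\max_\lambda\rho_\lambda>x)\le x^{-q}$. ∎

### B.4 Proof of Proposition 5

The weight $\varphi(u)$ differs from $e^{-|u-\lambda|/h}$ by at most $e^{-1/\sqrt h}$, and its total variation is at most two. As $h\to0$, therefore,

$$
\bar\varphi=\int_0^\infty e^{-x}\,\mathbb P(|p_i-\lambda|\le hx)\,dx+O(h^3),\qquad A=2h+O(h^3+1/m).\tag{10}
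$$

The hypotheses and dominated convergence give $\bar\varphi=2hf(\lambda)+o(h)$. They also give $\Gamma\to1$ and $\tau\to\lambda$. By Lemma 10, $\widehat s\to f(\lambda)$ in probability. By the same lemma, $D(t)/n\to F(t)$ in probability, locally uniformly on $(0,1)$.

Suppose $\Phi_\lambda(t)<\alpha F(t)$. By continuity we may take $t>0$. The following statements hold with probability tending to one.

If $t<\lambda$, then $t\le\tau$ and $(t,0)$ is feasible.

If $t\ge\lambda$, then $\Phi_\lambda(\lambda)<\alpha F(\lambda)$, because $\Phi_\lambda-\alpha F$ is nondecreasing on $[\lambda,1)$. Hence $\widehat t=\tau$. The pair $(\tau,D(t)-D(\tau))$ is also feasible, because the two sides of (3), divided by $n$, tend to $\Phi_\lambda(t)$ and $\alpha F(t)$.

In both cases LECS selects every $p_i\le t$. Lemma 10 then gives the power bound. ∎

### B.5 Proof of Theorem 6

Constants depend only on $\alpha,\lambda,\beta,L$. We may assume that $\gamma$ is smaller than any prescribed such constant, since otherwise the claim is trivial. In particular, $\tau\ge t_*+1/(2L)$.

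**Step 1: the slope.** By (10) and (R1), $\bar\varphi=2sh+O(h^{1+\beta}+1/m)$. Also $A=2h(1+O(\gamma))$ and $\Gamma=1+O(\gamma)$. Put $X=\widehat s-s$. Equation (2) and Lemma 10 give

$$
|\mathbb EX|\le C\gamma,\qquad \mathbb EX^2\le C\Big(\gamma^2+\frac1{nh}+\frac1{mh^2}\Big)\le C\gamma.
$$

Let $\xi$ be as in Lemma 10, and put $Y=X^2+\xi+\gamma$. Then $\mathbb EY\le C\gamma$.

**Step 2: a feasible cutoff.** Put $\kappa=s-\alpha d\ge1/L$ and

$$
\Delta=-t_*X/\kappa-C_1Y,\qquad t_0=t_*+\Delta,
$$

where $C_1$ is chosen below. Work on the event $Y\le y_0$. The constant $y_0$ is chosen after $C_1$, so small that on this event $C_1^2Y\le1$ and $t_0\in[\varepsilon,\tau]$. Then $\Delta^2\le CY$, with $C$ independent of $C_1$.

Divide (3) at $(t_0,0)$ by $n$. Its left side is at most

$$
st_*+s\Delta+t_*X+CY.
$$

By Lemma 10 and (R2), its right side is at least

$$
st_*+\alpha d\Delta-CY.
$$

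The right side minus the left side is thus at least $(\kappa C_1-2C)Y$, where $C$ does not depend on $C_1$. Choose $C_1=2C/\kappa$. Then $(t_0,0)$ is feasible, and LECS selects every $p_i\le t_0$.

**Step 3: the power.** By Lemma 10 and (R3), on the event $Y\le y_0$ the selected fraction of pure candidates is at least

$$
F_1(t_*)-(d_1t_*/\kappa)X-C_2Y.
$$

Since $|X|\le\sqrt Y$, we can enlarge $C_2$ so that this expression is nonpositive whenever $Y>y_0$. The bound then holds always. Taking expectations and using Step 1 proves the first claim. The second follows by substitution. ∎

### B.6 Proof of Theorem 7

The two instances have the same law of candidate scores. They differ in the labels and in a small shift of one model's calibration distribution. That shift fills a dip in the density of the maximum near $\lambda$.

We begin with a lemma that will exclude gains from randomization. For $y\in(1/2,1)$ and $w\in[0,1]$, put

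$$
\omega(w)=\frac{(2-y)\alpha(1-w)}{(1-\alpha)w},\qquad \Pi(w)=1-(\bar\omega(w)-1)^2,
$$

where $\omega(0)=\infty$ and $\bar\omega$ is $\omega$ clipped to $[1,3/2]$. The function $\Pi$ is nondecreasing.

**Lemma 11.** *There are $y\in(1/2,1)$ and $\mu,c_1>0$, depending only on $\alpha$, such that*

$$
\Pi(w)\le\Pi(\alpha)+\mu(w-\alpha)-c_1(w-\alpha)^2\qquad\text{for all }w\in[0,1].
$$

*Proof.* The unclipped function $\Pi_0=1-(\omega-1)^2$ is smooth in $(y,w)$ near $(1,\alpha)$. Its second derivative in $w$ at that point is $-2\omega'(\alpha)^2<0$. So there is $\delta>0$ such that, for all $y$ near one, $\Pi_0''\le-\delta$ and $\omega\le3/2$ on $[\alpha-\delta,\alpha+\delta]$.

Let $w_1>\alpha$ solve $\omega(w_1)=1$. Let $\mathcal T$ be the tangent to $\Pi_0$ at $\alpha$; its slope $\mu$ is positive. As $y\uparrow1$, we have $w_1\to\alpha$ and $\mathcal T\to1$ uniformly on $[0,1]$, while $\Pi(\alpha-\delta)$ stays bounded away from one. Fix $y$ such that $w_1<\alpha+\delta$ and $\min_{[0,1]}\mathcal T>\Pi(\alpha-\delta)$.

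On $[\alpha-\delta,w_1]$ we have $\mathcal T-\Pi\ge\delta(w-\alpha)^2/2$. To the left of this interval, $\Pi\le\Pi(\alpha-\delta)$. To the right, $\Pi$ is constant and $\mathcal T$ increases. On both outer pieces, $\mathcal T-\Pi$ therefore has a positive lower bound. ∎

**Step 1: parameters.** Fix $y$ as in Lemma 11 and put $z=\lambda/4$. Choose $c\in(0,1/10]$ so small that

$$
\pi=\frac{(1-\alpha)cz}{\alpha(2-y)}\le\frac15.
$$

Put $H(v)=1-(1-v/z)_+^2$ for $v\ge0$, and $t_{\mathsf A}=zy$. Then $\Pi(\alpha)=H(t_{\mathsf A})$ and $\alpha\pi H(t_{\mathsf A})=(1-\alpha)ct_{\mathsf A}$.

In this proof, $h$ is a sufficiently small parameter of the construction, and constants depend only on $\alpha,\lambda,\beta$. Put

$$
\eta=h^\beta,\qquad\zeta=20\eta h/c,\qquad\theta=4\eta/c.
$$

Fix a smooth nondecreasing function $a_1$ that equals $0$ for $v\le\lambda/2$ and $1$ for $v\ge3\lambda/4$. Fix a smooth nonincreasing function $a_2$ that equals $1$ on $(-\infty,-3]$ and $0$ on $[3,\infty)$, and that satisfies $|a_2'|\le1/5$ with equality on $[-2,2]$. Define

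$$
a(v)=\frac c4\,a_1(v)\,a_2\Big(\frac{v-\lambda}h\Big),\qquad g(v)=a(v)-a(v+\zeta).
$$

For small $h$ we have $\|a\|_1\le cz$, $g=0$ on $[0,z]$, and

$$
g=\eta\text{ on }[\lambda-h,\lambda+h],\qquad|g|\le\eta,\qquad\int_0^1g=0,\qquad\int_0^1|g|\le c\zeta/2.\tag{11}
$$

**Step 2: calibration laws.** Under $Q$, the score vector is uniform on $[0,z]^K$ with probability $z$, and uniform on $(z,1]^K$ otherwise. Every marginal is uniform on $[0,1]$.

Let $\Psi$ equal $v$ on $[0,z]$, equal $v+\zeta$ on $[\lambda/3,(1+\lambda)/2]$, and equal $1$ at $1$, with linear interpolation in the two gaps. Then $\Psi'=1+O(\zeta)$. Let $Q^{(k)}$ have density $\Psi'(Z^k)$ with respect to $Q$. Under $Q^{(k)}$, coordinate $k$ has CDF $\Psi$ and the other coordinates remain uniform.

**Step 3: candidates.** Fix a nonempty set $\mathcal K\subset\{2,\dots,K\}$. Here we need $\mathcal K=\{2\}$; Appendix B.7 uses a larger set. There are three types of candidate, each with a parameter $v\in[0,1]$. All unlisted scores equal $-1$.

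| Type | Model 1 | Models in $\mathcal K$ | $u_i$ under $Q^{(k)}$, $k\in\mathcal K$ | $u_i$ under $Q$ |
|---|---|---|---|---|
| I | $v$ | $-1$ | $v$ | $v$ |
| II, for $v\in\operatorname{supp}a$ | uniform on $[0,z]$ | $v-\zeta$ | $v$ | $v-\zeta$ |
| III | $v$ | $2$ | $1$ | $1$ |

Write $[f_{\rm I},f_{\rm II},f_{\rm III}]$ for the measure on score vectors that gives the three types these densities in $v$. Define

$$
\begin{aligned}
\sigma&=[\pi H',\ 0,\ 0], &\nu&=\big[c-a,\ a,\ 2c+a-z^{-1}\|a\|_1\mathbf 1_{[0,z]}\big],\\
\nu_0&=[0,\ 0,\ 1-\pi-3c], &\nu_{\mathsf B}&=(1-\theta)\big(\nu+[g,0,-g]\big).
\end{aligned}
$$

The first and third densities of $\nu$ are at least $3c/4$, and $\theta\cdot3c/4=3\eta$. Hence $0\le\nu_{\mathsf B}\le\nu$ for small $h$. The measure $P=\sigma+\nu+\nu_0$ has mass one, and $\nu_0$ has mass at least $1/2$.

The instances are as follows. In each, the candidate scores have law $P$, and the contaminated candidates are members of model 1 only.

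| Instance | Calibration law | Contaminated part | Pure part |
|---|---|---|---|
| $\mathsf A_k$, $k\in\mathcal K$ | $Q^{(k)}$ | $\nu+\nu_0$ | $\sigma$ |
| $\mathsf B$ | $Q$ | $\nu_{\mathsf B}+\nu_0$ | $\sigma+\nu-\nu_{\mathsf B}$ |

The model-1 marginal of $\nu$ has constant density $3c$, and that of $[g,0,-g]$ vanishes. So member scores are uniform in every instance, as the calibration law requires.

We record the densities of $u_i$ on $(0,1)$.

- Under $\mathsf A_k$, the measure $\nu$ gives the density $c$.
- Under $\mathsf B$, the measure $\nu$ gives $c-a(u)+a(u+\zeta)=c-g(u)$, and $\nu_{\mathsf B}$ gives $(1-\theta)c$.
- Under $\mathsf B$, the measure $\nu-\nu_{\mathsf B}$ gives $4\eta-g\ge3\eta$. Its total mass is $12\eta$.

In every instance, the null law of $u_i$ is thus a constant density plus an atom at one, so its CDF is convex.

Under $\mathsf B$ the pure proportion is $\pi_{\mathsf B}=\pi+12\eta$. On $[0,z]$, the CDFs of $u_i$ for a generic and a pure candidate are

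$$
F^\circ(t)=\pi H(t)+ct,\qquad F_1^\circ(t)=\frac{\pi H(t)+4\eta t}{\pi_{\mathsf B}}.
$$

The density of $u_i$ at $\lambda$ is $s=c-\eta$. Put $t_*=t_{\mathsf A}+\eta z^2/(\alpha\pi)$, which is less than $z$ for small $h$. Direct calculation gives

$$
st_*=\alpha F^\circ(t_*),\qquad s-\alpha(F^\circ)'(t_*)=\alpha\pi t_*/z^2>0.\tag{12}
$$

**Step 4: a bound for every rule.** Let $\ell=d(\nu+\nu_0)/dP$ and $\ell_i=\ell(T_i)$. For a rule $\mathcal S$, define

$$
x=\frac1n\sum_{i\in\mathcal S}\ell_i,\qquad b=\frac1{n\pi}\sum_{i\in\mathcal S}(1-\ell_i),\qquad w=\frac{x}{x+\pi b},\qquad\Delta=w-\alpha,
$$

with $w=0$ if $\mathcal S$ is empty. Under $\mathsf A_k$, the variable $w$ is the conditional expectation of the GCP given the scores and the rule's randomization. Suppose the rule has $\mathrm{GCR}\le\alpha$ under every $\mathsf A_k$. Then $\mathbb E_{\mathsf A}\Delta\le0$, where $\mathbb P_{\mathsf A}$ is the uniform mixture of the laws of the data under the $\mathsf A_k$.

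Let $\xi$ be $1/\pi$ times the supremum distance between the empirical and true CDFs of the $\ell_i$. Then $\mathbb E\xi\le Cn^{-1/2}$. For each $\kappa\ge0$, the function $\ell\mapsto((1-\ell)/\pi-\kappa\ell)_+$ is monotone with values in $[0,1/\pi]$. Hence, for all $\kappa\ge0$ simultaneously,

$$
b-\kappa x\le\frac1n\sum_{i=1}^n\Big(\frac{1-\ell_i}\pi-\kappa\ell_i\Big)_+\le\int_0^z(H'-\kappa c)_++\xi.
$$

Take $\kappa=H'(x/c)/c$. Since $H$ is concave, this gives $b\le H(x/c)+\xi$.

We claim that $b\le\Pi(w)+5\xi$. This is immediate if $b<1/2$ or $\omega(w)\le1$. Otherwise, $x/(cz)=b/\omega\le b/\bar\omega$, so

$$
b\le1-(1-b/\bar\omega)_+^2+\xi.
$$

If $b\le\bar\omega$, multiply by $\bar\omega^2/b\le9/2$ and rearrange to obtain $b\le2\bar\omega-\bar\omega^2+5\xi$. If $b>\bar\omega$, then $(\bar\omega-1)^2\le b-1\le\xi$, so $b\le\Pi(w)+2\xi$. This proves the claim.

Lemma 11 now gives the first of the inequalities

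$$
b\le H(t_{\mathsf A})+\mu\Delta-c_1\Delta^2+5\xi,\qquad x\le ct_{\mathsf A}+C(|\Delta|+\xi).\tag{13}
$$

When $w\le(1+\alpha)/2$, the second follows from the first and $x=\pi bw/(1-w)$. For larger $w$ it follows from $x\le1$.

The pure part of $\mathsf B$ is at most $\sigma+\theta(\nu+\nu_0)+[\,|g|,0,|g|\,]$. By (11), the expected number of selected pure candidates is at most $n(\mathbb E_{\mathsf B}[\pi b+\theta x]+c\zeta)$. Replacing the denominator in the power by its mean $n\pi_{\mathsf B}$ changes the power by at most $Cn^{-1/2}$. With (13) and $\varsigma^2=\mathbb E_{\mathsf B}\Delta^2$, we obtain

$$
\pi_{\mathsf B}\mathrm{Power}\le\pi H(t_{\mathsf A})+4\eta t_{\mathsf A}+\pi\mu\,\mathbb E_{\mathsf B}\Delta-\pi c_1\varsigma^2+C(\eta\varsigma+\zeta+n^{-1/2}).
$$

Put $\chi^2=\mathbb E_{\mathsf B}(d\mathbb P_{\mathsf A}/d\mathbb P_{\mathsf B}-1)^2$. By the Cauchy–Schwarz inequality, $\mathbb E_{\mathsf B}\Delta\le\mathbb E_{\mathsf A}\Delta+\chi\varsigma\le\chi\varsigma$. After this substitution, the terms containing $\varsigma$ sum to at most $C(\chi^2+\eta^2)$.

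Since $H'(t_{\mathsf A})>0$, there is $c_2>0$ with $\pi_{\mathsf B}F_1^\circ(t_*)\ge\pi H(t_{\mathsf A})+4\eta t_{\mathsf A}+2c_2\eta$. Also, $\eta^2+\zeta=o(\eta)$ as $h\to0$. For small $h$, therefore,

$$
\pi_{\mathsf B}\big(F_1^\circ(t_*)-\mathrm{Power}\big)\ge c_2\eta-C(\chi^2+n^{-1/2}).\tag{14}
$$

Only the calibration sample contributes to $\chi^2$. Under $Q$, the coordinates are independent given the block, and $\Psi'(Z^k)$ has mean one in each block. Hence $\mathbb E_Q[\Psi'(Z^k)\Psi'(Z^l)]=1$ for $k\ne l$, and

$$
\chi^2=\frac{\big(\int_0^1(\Psi')^2\big)^m-1}{|\mathcal K|}\le\frac{e^{Cm\zeta^2}-1}{|\mathcal K|}.\tag{15}
$$

**Step 5: the instances are standard, and $\mathsf B$ is regular.** From now on, let $\mathcal K=\{2\}$, $\mathsf A=\mathsf A_2$ and $h=(\delta/m)^{1/(\beta+2)}$. The constant $\delta\in(0,1)$ is chosen in Step 6, and $m$ is large.

The number of calibration scores in $[0,z]$ is the same for models 1 and 2. So for a type II candidate, model 2 always attains the maximum. For every type it follows that

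$$
Mp_i-1\mid T_i\ \sim\ \mathrm{Bin}(m,u_i).
$$

We have $\int_0^1\mathbb P(\mathrm{Bin}(m,u)=j)\,du=1/M$ for $0\le j\le m$. In both instances, the null mass function of $p_i$ is therefore constant, apart from extra mass at one.

Next we check that $G_1\ge G_0$. Under $\mathsf A$, pure candidates have $u_i\le z$, so their mass function is nonincreasing above $\lambda$. The null mass function is nondecreasing, and the inequality follows.

Under $\mathsf B$, the pure mass above $\lambda$ is at most $12\eta$ plus a term exponentially small in $m$. It is thus at most $15\eta$. The null mass above $\lambda$ is at least $1/2$. If $t<1$ and $(\lambda,t]$ contains $j$ grid points, then

$$
G_1(t)\ge\frac{3\eta j/M}{15\eta}=\frac j{5M}\ge\frac{2cj}M\ge G_0(t).
$$

So both instances are standard.

For (R1), let $I=[\lambda-x,\lambda+x]$ with $x\le\min\{\lambda,1-\lambda\}/2$. The atom at one does not contribute to $I$, and the contribution of $\sigma$ is exponentially small. Hence

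$$
\mathbb P_{\mathsf B}(p_i\in I)=2sx+\int_0^1(\eta-g(u))\,\mathbb P(p_i\in I\mid u_i=u)\,du+O(1/m).
$$

By (11), the factor $\eta-g$ lies in $[0,2\eta]$ and vanishes on $[\lambda-h,\lambda+h]$. If $x\le h/2$, then (4) makes the integral exponentially small in $mh^2$, so it is at most $1/m$ for large $m$. If $x>h/2$, the integral is at most $2\eta(2x+1/M)\le C(x^{1+\beta}+1/m)$. Larger $x$ are covered by enlarging $L$.

For (R2) and (R3), let $t$ lie in a fixed compact neighbourhood of $t_{\mathsf A}$ inside $(0,z)$. Let $U$ be the $\lfloor Mt\rfloor$-th order statistic of $m$ independent uniform variables. Then $F(t)=\mathbb EF^\circ(U)$ and $F_1(t)=\mathbb EF_1^\circ(U)$. Both $\mathbb E(U-t)$ and $\mathbb E(U-t)^2$ are $O(1/m)$. The functions $F^\circ$ and $F_1^\circ$ are bounded, and they are quadratic on $[0,z]$. Hence

$$
F(t)=F^\circ(t)+O(1/m),\qquad F_1(t)=F_1^\circ(t)+O(1/m).\tag{16}
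$$

Together with (12), this gives (R2) and (R3) in that neighbourhood, with $d=(F^\circ)'(t_*)$ and $d_1=(F_1^\circ)'(t_*)$. Other values of $t$ are covered by enlarging $L$.

**Step 6: conclusion.** We have $m\zeta^2=(20/c)^2\delta\eta$, so (15) gives $\chi^2\le C\delta\eta$. Since $\beta\le2$, we also have $\eta\ge\sqrt{\delta/m}$, so $n^{-1/2}\le\eta/\sqrt{C_0\delta}$. Choose $\delta$ small, then $C_0$ large, then $m_0$ large. By (14) and (16),

$$
F_1(t_*)-\mathrm{Power}\ge\frac{c_2}{2}\,\eta=\frac{c_2}{2}\Big(\frac\delta m\Big)^{\beta/(\beta+2)}.\qquad∎
$$

### B.7 Proof of Theorem 8

**(a)** Define $F_0$ and $s_0$ from $u_i$, and take $p_i'=u_i$. Let $\widehat Q_k$ be the empirical calibration CDF of model $k$. Then

$$
0\le p_i-\max_k\widehat Q_k(T_i^k)\le1/M.
$$

Apply (4) to a coordinate that attains $u_i$. This gives $\mathbb P(u_i>p_i+\varepsilon\mid T_i)\le m^{-2}$, which is the only part of Lemma 9 used in Appendix B.3.

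The moment bound in (4), with the usual maximal inequality for $2K$ sub-Gaussian variables, gives $\mathbb E[\,|p_i-u_i|\mid T_i]\le\delta_m$. By Jensen's inequality and the level-set argument of Appendix B.2,

$$
\mathbb EW\ge e^{-\delta_m/h}\,\mathbb E\varphi(u_i)\ge e^{-\delta_m/h}s_0A.
$$

The extra factor in $\Gamma$ cancels this loss, so Proposition 3 holds. The proof of Theorem 4 then applies unchanged.

For the power statement, the DKW inequality and a union bound over the models give $\max_i|p_i-u_i|=O_P(\delta_m)=o_P(h)$. Thus $\varphi(p_i)/\varphi(u_i)\to1$ in probability, uniformly in $i$. The empirical CDFs of the $p_i$ and of the $u_i$ also have the same limits on $(0,1)$. Appendix B.4, applied to the i.i.d. variables $u_i$, now gives the required limits of $\widehat s$ and $D(t)/n$. The rest of that proof is unchanged.

**(b)** Use Steps 1–4 of Appendix B.6 with $\beta=2$ and $\mathcal K=\{2,\dots,K\}$. Fix $h$ so small that (14) holds and $C\zeta^2L_0\le1/2$, where $C$ is the constant in (15).

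Under $\mathsf B$, the CDFs $F^\circ$ and $F_1^\circ$ of $u_i$ do not depend on $n$, $m$ or $K$. They are continuous on $[0,1)$ and smooth near $\lambda$. Every instance in the construction has a convex null CDF of $u_i$, so the rule is valid under every $\mathsf A_k$.

For $m\le L_0\log K$, inequality (15) gives $\chi^2\le\sqrt K/(K-1)$. For large $n$ and $K$, inequality (14) therefore gives $\mathrm{Power}\le F_1^\circ(t_*)-c_2\eta/2$ under $\mathsf B$. By (12), $\Phi_\lambda(t)<\alpha F^\circ(t)$ for $t$ just below $t_*$. So the supremum in the statement is at least $F_1^\circ(t_*)$. ∎
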